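# ROOT-EXPONENTIAL RATES IN THE SERIAL FINITE-BIT MODEL: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) determined the best eventual convergence rate for deterministic smooth convex minimization in fixed dimension, in a model that limits bit work and memory and requires replies to be read in full. The rate after $n$ rounds is $\exp[-\Theta(\sqrt n)]$. We give a short, self-contained proof of both bounds, including the guarantees on precision and total bit work. The upper bound comes from one loop that expands or shrinks a simplex in exact arithmetic. The lower bound comes from repeatedly moving the vertex of a parabola while its minimum value stays zero. The theorems keep their full statements. The unspecified dimension constants in the upper bound are worse than those produced by the original proof.

## 1 INTRODUCTION

The root-exponential rate has a simple explanation. Reaching error $2^{-k}$ takes about $k$ replies of about $k$ bits each, and hence about $k^2$ bit actions. A proof must overcome two obstacles. The algorithm has to process each reply in linear time. The adversary has to keep infinitely many rounded replies exactly consistent with one smooth function.

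Anonymous (2026), called *the source* below, handles the first obstacle with a rounded ellipsoid method and the second with an analysis of rounding cells. We use constructions in which neither analysis is needed.

**Contributions.** The dimension and the instance are fixed as $n\to\infty$, and all programs are deterministic.

- **An upper bound without cuts or rounding.** A fixed grid around a simplex always offers a way to double its volume or to reduce its worst objective gap by a quarter, up to oracle error. The simplex stays in a slowly growing box, so a constant fraction of the steps reduce the gap. Each step lengthens the coordinates by $O_d(1)$ bits, so they can be stored exactly.
- **A lower bound without rounding cells.** All our hard functions have minimum value zero. A coarse query near the minimizer therefore receives the all-zero reply. One explicit piecewise quadratic function generates the whole family.

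Sections 5 and 6 contain the complete proofs. They use the source's model and none of its lemmas.

## 2 RELATED WORK

The source contains the only earlier proof of these theorems that we know of.

### 2.1 Upper Bounds

Convex functions can be minimized with $O_d(\log(1/\varepsilon))$ exact values (Nemirovski & Yudin, 1983; Protasov, 1996). That count alone does not bound bit work. To control bit work, the source combines shallow cuts, finite differences, interval arithmetic, two inflations per update, and restarts. It uses a separate algorithm for $d=1$. Our proof needs none of these components.

Our two moves have classical origins. Expanding and shrinking a simplex is familiar from Nelder & Mead (1965). Exchanging a vertex to gain a constant factor in volume, and bounding the number of exchanges by the available volume, is the rounding idea of Lenstra (1983). For a related search with regular simplices, Cao et al. (2025) prove an $O(d^2/\varepsilon)$ bound on smooth convex functions, and a logarithmic bound under strong convexity. Our Lemma 3 links the two moves and yields linear convergence without strong convexity.

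### 2.2 Lower Bounds

Nested families of convex functions go back to Nemirovski & Yudin (1983); Braun et al. (2017, Section IV-A) give a binary, nonsmooth version. Chewi et al. (2021) use smooth piecewise quadratic families for a sampling lower bound. Sikorski & Trojan (1990) obtain lower bounds on one fixed function, and Tsitsiklis & Luo (1987) obtain quadratic costs by summing precisions.

We keep the source's strategy: refine an interval away from the query and the report, sum the reading costs, and use the pigeonhole principle if refinement stops. The simplification lies in the function family. Lemmas 7 and 8 replace the source's four-child patches, isolation bands, varying endpoint levels, and rounding-cell calculations.

## 3 PROBLEM SETUP AND COMPUTATIONAL MODEL

We recall the model from Section 3 and Appendix A of the source. An *admissible instance* $(d,F,a)$ consists of a dimension $d\ge1$, a dyadic anchor $a\in\mathbb Q^d$, and a convex $F\in C^1(\mathbb R^d)$ that has a Lipschitz gradient and attains its minimum $F^*$. The program receives only the two records $d$ and $a$, of total length $A$.

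### 3.1 Resource Accounting Model

A program has one deterministic finite control and a fixed number of sequential binary tapes, both independent of $d$. A *bit action* reads a bit, writes a bit, or moves a head by one cell. Every resident bit counts as storage, including buffers and previously visited cells.

Integers are written in binary after a unary length prefix. A rational vector is a delimited list of numerator–denominator pairs. Selector bits designate the current query and the public report, which must be complete records. Initially these are $(a,0)$ and $a$.

### 3.2 Reply Protocol

A *round* is one oracle call followed by bit actions. Let $z_n$ be the report at the end of round $n$, and let $\mathcal B_n$ count the actions up to that time.

A query $(x,p)$ consists of a rational point and an integer precision $p\ge0$ in unary. Put $\eta_p=2^{-8p}$. The reply holds a status, $d+1$ fixed-point fields, and an end marker. Its length is
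$$R(p)=32(d+1)p+8d+12 .$$
In a normal reply, the fields are multiples of $\eta_p$ within $\eta_p$ of $F(x)$ and of the coordinates of $\nabla F(x)$. An overflow reply has zero fields. It is allowed only if
$$\max\{|F(x)|,\|\nabla F(x)\|_\infty\}\ge 2^{8p}-\eta_p .$$
In a *legal transcript*, the choices among permitted replies may depend on the history.

The *nearest-grid oracle* rounds every field to the nearest multiple of $\eta_p$, with ties toward zero and a fixed encoding of zero. It signals overflow exactly when a rounded field exceeds $2^{8p}$ in magnitude.

To gain time, the program may make the *padding call* $(a,0)$, whose reply uses a separate buffer. All other calls are *useful*. Each useful reply must be read to its end before the round of the next useful call.

### 3.3 Resource Constraints

The budgets are
$$\text{actions per round}\le 2^{12}d,\qquad \text{storage}\le 2^{20}\{A+d[p+\lceil\log_2(d+1)\rceil]\}. \tag{1}$$
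Here $p$ is the *working precision*, the largest precision of a resident useful reply or of the stored state. The state declares precision $\ell$ by holding a complete unary *ruler* $1^\ell0$. The ruler is charged for both work and storage.

## 4 MAIN RESULTS

Write $\log_+x=\max\{1,\log x\}$.

**Theorem 1 (Upper bound at every round).** *There are one deterministic uniform program obeying Section 3 and positive constants $\gamma_d,C_d,n_*$, depending only on $d$, with the following property. For each admissible $(d,F,a)$ there is $C_0>0$ such that, on every legal transcript,*
$$F(z_n)-F^*\le C_0\,e^{-\gamma_d\sqrt n}\qquad(n\ge n_*).$$
*The first $n$ rounds use $n$ calls and $\mathcal B_n\le2^{12}dn$ actions. For $0<\varepsilon\le C_0$, put $m=\lceil\log_+(C_0/\varepsilon)\rceil$. By round $C_dm^2$, the program publishes a report from which point on the gap stays at most $\varepsilon$. Up to that report, the working precision is at most $C_dm$.*

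**Theorem 2 (Lower bound on one instance).** *Fix $d$, an anchor, and a deterministic program obeying Section 3, except possibly for the storage bound. There are an admissible $F$ with $1$-Lipschitz gradient, a constant $c>0$, and infinitely many rounds $n$ at which the run under the nearest-grid oracle satisfies*
$$F(z_n)-F^*\ \ge\ c\,e^{-3\sqrt{\mathcal B_n/(d+1)}}\ \ge\ c\,e^{-192\sqrt n}. \tag{2}$$
*Hence no such program achieves gap $O(e^{-\Phi(n)})$ with $\Phi(n)=\omega(\sqrt n)$ on every instance, even if $\Phi$ and the implied constant depend on the instance.*

These statements contain Theorems 1 and 2 of the source. That paper also allows an instance-dependent shift of $n$ and an additive $A$ in the precision bound, and it fixes the anchor at zero in the lower bound. The root-exponential order in total bit work follows too: substitute $n\ge\mathcal B_n/(2^{12}d)$ in Theorem 1, and use the first inequality of (2).

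## 5 UPPER BOUND: EXPANDING AND SHRINKING A SIMPLEX

We show that the gap decays exponentially in the number of steps, and then that step $k$ takes $O_d(k)$ rounds.

### 5.1 Algorithm Overview

Let $N$ be the least power of two with $N\ge2d$. Define the boxes $Q_k=[-k,k]^d$ and the finite grid
$$\Lambda=\Big\{\lambda\in(N^{-1}\mathbb Z)^{d+1}:\ \sum_{i=0}^d\lambda_i=1,\ \ \|\lambda\|_\infty\le4\Big\}.$$
For a simplex with vertices $v_0,\dots,v_d$, put $y_\lambda=\sum_i\lambda_iv_i$. Call $\lambda$ *far* if $\|\lambda\|_\infty\ge2$. The *observed value* of a query is the value field of its reply, even when the reply is an overflow.

> **Algorithm 1: Expand or shrink**
>
> Start with $(v_0,\dots,v_d)=(0,e_1,\dots,e_d)$. For $k=1,2,\dots$, perform step $k$:
>
> 1. Query every $v_i$ at precision $k$. Let $H$ be the largest observed value.
> 2. For every $\lambda\in\Lambda$ with $y_\lambda\in Q_k$, query $y_\lambda$ at precision $k$.
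> 3. **Expand** if some far $\lambda$ in line 2 has observed value at most $H+2\eta_k$. Choose such a $\lambda$ and an index $i$ with $|\lambda_i|\ge2$, and replace $v_i$ by $y_\lambda$.
> 4. Otherwise **shrink**. Let $w$ be a point of line 2 with least observed value, and replace every $v_i$ by $(v_i+w)/2$.
> 5. Publish $v_0$.

Each choice takes the first eligible item in a fixed order. By induction, the vertices lie in $Q_k$ throughout step $k$. They are themselves grid points, so line 2 is never empty.

An expansion multiplies the volume by $|\lambda_i|\ge2$, by linearity of the determinant with columns $(1,v_j)$. A shrink multiplies it by $2^{-d}$. In particular, the simplex never degenerates.

### 5.2 A Grid Point Toward the Minimizer

**Lemma 3 (Halfway or far).** *Let $\Delta=\operatorname{conv}(v_0,\dots,v_d)$ be nondegenerate, and let $x\in\mathbb R^d$. There are $\lambda\in\Lambda$ and $s\in(0,\frac12]$ such that*
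$$y_\lambda\in sx+(1-s)\Delta,$$
*and either $s=\frac12$ or $\lambda$ is far.*

*Proof.* Write $x=\sum_i\mu_iv_i$ with $\sum_i\mu_i=1$, and set $s=\min\{\frac12,\,3/\|\mu\|_\infty\}$. For $i\ge1$, let $\lambda_i$ be $s\mu_i$ rounded up to a multiple of $1/N$. Set $\lambda_0=1-\sum_{i\ge1}\lambda_i$.

The differences $\delta_i=\lambda_i-s\mu_i$ sum to $1-s$. For $i\ge1$ they lie in $[0,1/N)$, so $\delta_0\ge\frac12-d/N\ge0$. Therefore
$$y_\lambda=sx+\sum_i\delta_iv_i\in sx+(1-s)\Delta .$$
Every $\delta_i$ lies in $[0,1]$, so $\|\lambda\|_\infty$ is within $1$ of $s\|\mu\|_\infty$. The latter is at most $3$, which gives $\lambda\in\Lambda$. It equals $3$ when $s<\frac12$, and then $\lambda$ is far. ∎

### 5.3 Linear Convergence

Let $G_k=\max_iF(v_i)-F^*$ be the worst vertex gap after step $k$.

**Lemma 4 (Gap after $k$ steps).** *For each admissible instance there is $C>0$ such that $G_k\le Ce^{-k/(4(d+1))}$ for all $k\ge1$ and all legal transcripts.*

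*Proof.* Let $\sigma_k$ count the shrinks among the first $k$ steps.

*1. Shrinks are frequent.* The initial volume is $1/d!$, and the simplex lies in $Q_k$ after step $k$. Hence
$$2^{k-\sigma_k}\,2^{-d\sigma_k}\le d!\,(2k)^d,\qquad\text{that is,}\qquad \sigma_k\ge\frac{k-\log_2(d!\,(2k)^d)}{d+1}. \tag{3}$$

*2. Shrinks reduce the gap.* Fix a minimizer $x^*$. Since $\nabla F$ is Lipschitz, $|F|$ and $\|\nabla F\|_\infty$ are $O(k^2)$ on $Q_k$. So there is $k_0\ge1$, depending only on the instance, such that for $k>k_0$ we have $x^*\in Q_k$ and overflow is forbidden in step $k$. For such $k$, all observed values have error at most $\eta_k$. In particular,
$$|H-F^*-G_{k-1}|\le\eta_k .$$

If step $k$ expands, the new vertex has true value at most $H+3\eta_k$. Thus
$$G_k\le G_{k-1}+4\eta_k. \tag{4}$$

Suppose step $k$ shrinks. Apply Lemma 3 to the old simplex with $x=x^*$. By convexity, $y_\lambda$ lies in $Q_k$ and has gap at most $(1-s)G_{k-1}$. It was therefore queried, and its observed value was at most $F^*+G_{k-1}+\eta_k\le H+2\eta_k$. Since the step did not expand, $\lambda$ is not far, so $s=\frac12$. The choice of $w$ now gives $F(w)-F^*\le\frac12G_{k-1}+2\eta_k$. Convexity at the midpoints yields
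$$G_k\le\tfrac34G_{k-1}+\eta_k. \tag{5}$$

*3. The errors are summable.* Put $u_k=(4/3)^{\sigma_k}G_k$. For $k\le k_0$ we have $u_k\le(4/3)^{k_0}\max_{Q_{k_0}}(F-F^*)$. For $k>k_0$, inequalities (4) and (5) give
$$u_k\le u_{k-1}+4(4/3)^k\eta_k=u_{k-1}+4\cdot192^{-k}.$$
So $u_k$ is bounded uniformly over $k$ and over transcripts. The lemma follows from $G_k=(3/4)^{\sigma_k}u_k$ and (3), because the strict inequality $\log(4/3)>1/4$ absorbs the logarithmic term. ∎

### 5.4 Resource Bounds and Anytime Convergence

We first implement the algorithm on an ordinary multitape machine, and then fit that machine to (1).

**Lemma 5 (Linear cost per step).** *One multitape machine $M$, independent of $d$, executes Algorithm 1 exactly and reads each reply in full before its next query. On every legal transcript, step $k$ takes $O_d(k)$ actions, and $O_d(k)$ cells have been visited by its end.*

*Proof.* Initialization reads only $d$ and costs $O_d(1)$. Put $D_k=(2N)^k$, a power of two. Before step $k$, store the vertices as integer vectors $V_i=D_{k-1}v_i$. With
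$$Y_\lambda=\sum_i(N\lambda_i)V_i,$$
we have
$$D_ky_\lambda=2Y_\lambda,\qquad D_kv_i=2NV_i,\qquad D_k\,\frac{v_i+y_\lambda}{2}=NV_i+Y_\lambda .$$
Thus both moves produce integer numerators over $D_k$. Since the vertices lie in $Q_k$, all these integers have $O_d(k)$ bits.

Every multiplier on the right is an integer of magnitude at most $4N$, so each product takes $O_d(1)$ additions. The test $y_\lambda\in Q_k$ compares $\|2Y_\lambda\|_\infty$ with $kD_k$, which is a binary shift of $k$. Observed values are compared as integers in units of $\eta_k$. A step therefore consists of $O_d(1)$ additions, subtractions, shifts, comparisons, record writes, and reply scans. Each has length $O_d(k)$ and takes linear time.

For uniformity, keep the stored integers in a delimited list on one tape, and copy operands to scratch tapes by marked scans. Each access costs $O_d(k)$. Enumerate the vectors $N\lambda$ with a stored counter of $d+1$ digits in $[-4N,4N]$, skipping those whose sum is not $N$. The dimension then enters only as tape data. Erasing and reusing the same tape regions gives the bound on visited cells. ∎

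**Lemma 6 (Meeting the budgets).** *One program obeying Section 3 executes Algorithm 1. For some integer $K_d$ depending only on $d$, it completes step $k$ by round $K_dk^2$, with working precision at most $K_dk$ up to that time.*

*Proof.* We use two devices from the source: extending a ruler in place, and performing one action per padding round.

*1. Storage.* The *work tapes* of $M$ are all its tapes except the input and the reply buffers. They include the query and report records. Give each tape two marker tracks, for the head position and for the ends of the visited region.

Add a ruler $1^\ell0$, initially with $\ell=0$. Before a work cell is used for the first time, lengthen the ruler by three marks. To add a mark, write a new final zero and then change the old zero to one. The ruler is thus always complete, and the overhead is $O(1)$ per action of $M$.

The work tapes and their markers now occupy at most $\ell$ bits. By Lemma 5, $\ell=O_d(k)$ through step $k$. Every query precision has been written in unary on a work tape, so it is at most $\ell$. The working precision is therefore $\ell$. Adding the ruler, the input, and both reply buffers, with their markers and end cells, bounds the total storage by
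$$\ell+3\,[\ell+A+R(\ell)+R(0)+6]\le3A+200\,d(\ell+1).$$
This is within (1) at all times.

*2. Rounds.* In a padding round, scan and erase the padding reply and rewind its buffer. This takes fewer than $20R(0)\le400d$ actions. Then perform one action or selector change of the machine from part 1. When that machine selects a finished query, the next round makes the useful call and only reselects the padding query. Every round obeys (1), and the reply protocol holds by Lemma 5.

Write reports alternately in two banks, and switch the selector only when the new report is complete. Step $k$ then takes $O_d(k)$ rounds, and summing over the steps proves the lemma. ∎

The ruler absorbs only a dimension-dependent factor. The actual storage in step $k$ is $O(A)+O_d(k)$, which is linear in the precision of the queries.

**Proof of Theorem 1.** Put $\beta=1/(4(d+1))$, $C_0=eC$, and $n_*=K_d$. For $n\ge n_*$, Lemma 6 shows that $z_n$ was published in some step $k\ge\lfloor\sqrt{n/K_d}\rfloor\ge1$. Lemma 4 gives
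$$F(z_n)-F^*\le Ce^{-\beta k}\le C_0\,e^{-\beta\sqrt{n/K_d}} .$$
So we may take $\gamma_d=\beta/\sqrt{K_d}$.

Given $\varepsilon$, let $k=4(d+1)m$. Every report from step $k$ onward has gap at most $Ce^{-m}\le\varepsilon$. Step $k$ ends by round $K_dk^2$, with working precision at most $K_dk$. Both remaining bounds hold with $C_d=16(d+1)^2K_d$. ∎

## 6 LOWER BOUND: MOVING THE VERTEX OF A PARABOLA

We construct a function of one variable and use it as an objective through the first coordinate.

### 6.1 Construction Overview

Let $\mathcal C$ be the set of convex $C^1$ functions on $\mathbb R$ that have a $1$-Lipschitz derivative and attain the minimum value $0$. For $h\in\mathcal C$, the objective $F(x)=h(x_1)$ is admissible, has a $1$-Lipschitz gradient, and has $F^*=0$. Replies and runs "for $h$" refer to this objective under the nearest-grid oracle.

A *well* of radius $r\in(0,1]$ is a pair $W=(f,I)$ such that
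$$f\in\mathcal C,\qquad I=(b-r,b+r),\qquad f(t)=(t-b)^2/8\quad(t\in I).$$
A *completion* of $W$ is any $h\in\mathcal C$ that equals $f$ outside $I$. The adversary maintains a well whose completions the program has not yet distinguished.

### 6.2 Common Replies and Report Separation

**Lemma 7 (Properties of completions).** *Let $W=(f,I)$ be a well of radius $r$.*

*(a) Every completion $h$ satisfies $h\ge r^2/8$ outside $I$. On the closure of $I$, it satisfies $0\le h\le r^2/8$ and $|h'|\le r/4$.*

*(b) If $x_1\notin I$ or $\eta_p\ge r$, all completions give the same reply to $(x,p)$.*

*Proof.* On the two closed rays outside $I$ we have $h=f$, and hence $h'=f'$. In particular, $h(b\pm r)=r^2/8$ and $h'(b\pm r)=\pm r/4$. Convexity and $h\ge0$ give (a).

If $x_1\notin I$, the true value and gradient are common to all completions, and so is the reply. If $x_1\in I$ and $\eta_p\ge r$, then by (a) every true field has magnitude at most $r/4<\eta_p/2$. The reply is then normal with all fields zero. ∎

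### 6.3 Two Smaller Wells

**Lemma 8 (Children).** *Every well $W=(f,I)$ of radius $r$ has two children: wells of radius $r/8$ whose intervals are disjoint subsets of $I$ and whose functions equal $f$ outside $I$.*

*Proof.* Let $g(u)=u$ outside $[-4,6]$. On $[-4,6]$, let $g$ interpolate linearly between the following values.

| $u$ | $-4$ | $-3$ | $0$ | $2$ | $3$ | $6$ |
|---|---|---|---|---|---|---|
| $g(u)$ | $-4$ | $-2$ | $-1$ | $1$ | $4$ | $6$ |

The function $g$ is continuous, its slopes lie in $(0,3]$, and $g(1)=0$. Put $\varphi(u)=\int_1^ug\ge0$. Summing trapezoids gives
$$\varphi(-4)=\tfrac12+\tfrac92+3=8,\qquad \varphi(6)=\tfrac12+\tfrac52+15=18 .$$
Hence $\varphi(u)=u^2/2$ outside $(-4,6)$, while $\varphi(u)=(u-1)^2/2$ on $[0,2]$.

For each of $\rho=\pm r/8$, replace $f$ on $I$ by
$$t\longmapsto\frac{\rho^2}{4}\,\varphi\Big(\frac{t-b}{\rho}\Big).$$
This agrees with $f$ near both ends of $I$, and its derivative has slopes in $(0,\frac34]$. It is nonnegative, and it equals $(t-b-\rho)^2/8$ between $b$ and $b+2\rho$. We obtain two wells, with the disjoint intervals $(b-r/4,b)$ and $(b,b+r/4)$. ∎

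Every completion of a child is a completion of its parent. Also, any given real number lies outside the interval of at least one child.

### 6.4 Precision Costs and the Rate Lower Bound

**Proof of Theorem 2.** The second inequality in (2) follows from $\mathcal B_n\le2^{12}dn$. We prove the first.

*1. The adversary.* We construct wells $W_j=(f_j,I_j)$ of radius $r_j=64^{-j}$ and rounds $0=n_0<n_1<\cdots$. The invariant is that all completions of $W_j$ give the same run through round $n_j$. Start with $f_0(t)=t^2/8$ and $I_0=(-1,1)$.

Given $W_j$, call a query *fine* if $\eta_p<r_j$. By Lemma 7(b) and determinism, the runs for all completions continue to agree until the first fine query after round $n_j$ has been issued.

Suppose no such query is ever issued. Then all completions give the same infinite run. The two children of $W_j$ have disjoint intervals, so one of them misses $(z_n)_1$ for infinitely many $n$. For that child's function, Lemma 7(a) gives gap at least $r_j^2/512$ at all these rounds. This proves (2) with $c=r_j^2/512$.

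Otherwise, let $(x,p_{j+1})$ be that first fine query, and let $n_{j+1}$ be its round. Choose a child $W'$ of $W_j$ whose interval misses $x_1$. By Lemma 7(b), all completions of $W'$ give the same reply. They therefore give the same run through round $n_{j+1}$, including its report. Let $W_{j+1}$ be a child of $W'$ whose interval misses the first coordinate of that report. This restores the invariant.

We may now assume that the construction never stops. Fineness means $8p_{j+1}>6j$, so the integer $2p_{j+1}$ exceeds $j$. Thus
$$p_j\ge j/2\qquad\text{and}\qquad(z_{n_j})_1\notin I_j\qquad(j\ge1). \tag{6}$$

*2. One fixed function.* For $i\ge j$, the function $f_i$ is a completion of $W_j$. By Lemma 7(a),
$$|f_i-f_j|\le r_j^2/8,\qquad|f_i'-f_j'|\le r_j/2\qquad\text{on }\mathbb R .$$
So the functions and their derivatives converge uniformly. The limit $f$ is nonnegative, convex, and $C^1$, with a $1$-Lipschitz derivative. It equals $f_j$ outside $I_j$. It vanishes at the common point of the nested closures $\overline{I_j}$, since $f\le r_j^2/8$ there for every $j$.

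Hence $f$ is a completion of every $W_j$. By the invariant, the run for the single objective $F(x)=f(x_1)$ is exactly the run constructed above.

*3. Gap versus work.* The queries in rounds $n_1,\dots,n_j$ have positive precision, so they are useful. The first $j-1$ of their replies were therefore read in full before round $n_j$. By (6),
$$\mathcal B_{n_j}\ge\sum_{i=1}^{j-1}R(p_i)\ge16(d+1)\sum_{i=1}^{j-1}i\ge8(d+1)(j-1)^2 .$$
Lemma 7(a), statement (6), and the inequality $12\log2<3\sqrt8$ now give
$$F(z_{n_j})-F^*\ge\frac{r_j^2}{8}=2^{-15}\,2^{-12(j-1)}\ge2^{-15}\,e^{-3\sqrt{\mathcal B_{n_j}/(d+1)}} .$$
This proves (2) with $c=2^{-15}$.

Finally, suppose the gap on the chosen instance is eventually at most $C'e^{-\Phi(n)}$. Then (2) gives $\Phi(n)\le192\sqrt n+\log(C'/c)$ for infinitely many $n$. So $\Phi$ is not $\omega(\sqrt n)$. ∎

## 7 DISCUSSION AND LIMITATIONS

The two theorems recover the order $\exp[-\Theta(\sqrt n)]$ in every fixed dimension, both in rounds and in bit work. The upper proof uses smoothness only to exclude overflow. The algorithm reads the gradient fields, as the protocol requires, and discards them.

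The shorter proof has a cost in the dimension constant. Each step enumerates $(8N+1)^{d+1}$ tuples, so our $K_d$ is exponential in $d\log d$. The source's theorem asks only for constants depending on $d$, but its proof yields polynomial ones, and we do not recover that feature. As in the source, the lower bound is proved for deterministic programs and relies on the rule that useful replies are read in full.

## REFERENCES

Anonymous. Sharp root-exponential rates for smooth convex optimization in a serial finite-bit model. Submission to ICLR 2027, 2026.

Gábor Braun, Cristóbal Guzmán, and Sebastian Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63(7), 2017. arXiv:1407.5144.

Liyuan Cao, Wei Hu, and Jinxin Wang. Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization, 2025. arXiv:2508.16561.

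Sinho Chewi, Patrik Gerber, Chen Lu, Thibaut Le Gouic, and Philippe Rigollet. The query complexity of sampling from strongly log-concave distributions in one dimension, 2021. arXiv:2105.14163.

H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.

J. A. Nelder and R. Mead. A simplex method for function minimization. *The Computer Journal*, 7(4):308–313, 1965.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 59(1):69–74, 1996.

K. Sikorski and G. M. Trojan. Asymptotic near optimality of the bisection method. *Numerische Mathematik*, 57:421–433, 1990.

John N. Tsitsiklis and Zhi-Quan Luo. Communication complexity of convex optimization. *Journal of Complexity*, 3(3):231–243, 1987.
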